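# Local composite quantile regression for Harris recurrent Markov processes with a growing number of quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li (2016) established asymptotic normality of the local polynomial composite quantile regression (CQR) estimator for a fixed number $M$ of quantiles and an exogenous, positive or $\beta$-null recurrent regressor. In this paper $M$ may vary with the sample size. Suppose the error density is continuous and positive, with monotone tails. If the errors are in the domain of attraction of the normal law, the estimator is asymptotically normal about its population version for every sequence $M$. If they have tail index $\alpha<2$, the same holds when $M$ is of smaller order than the local sample size. Both conditions are sharp for symmetric exogenous errors, a smooth regression function and nonincreasing bandwidths that do not oversmooth. The derivative estimators are asymptotically normal for every sequence $M$ when the density is bounded. The chain needs a one-step minorization and a bound on the clustering of its visits, but no $\beta$-null recurrence. The regressors may be multivariate. They may also be endogenous, provided that the error is locally independent of them under the invariant measure and that immediate clustering vanishes as the window shrinks.

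## 1. Introduction

Harris recurrent Markov chains give a common framework for nonparametric regression with stationary and nonstationary regressors (Karlsen and Tjøstheim, 2001; Karlsen et al., 2007). Economic series often combine nonstationarity with heavy tails, which makes robust smoothers attractive in this framework (Lin et al., 2009). We study the model
$$Y_t=m(X_t)+\sigma(X_t)e_t,\qquad t=1,\dots,n,\tag{1.1}$$
with $X_t\in\mathbb R^d$, and the local CQR smoother. This smoother fits $M$ equally spaced quantiles with common slopes and averages the $M$ intercepts.

CQR is due to Zou and Yuan (2008), and its local version to Kai et al. (2010). Later work treats asymmetric errors by reweighting (Sun et al., 2013), optimal weights and their efficiency as the grid is refined (Zhao and Xiao, 2014), several regressors (Huang and Lin, 2021) and boundary points (Huang and Zhan, 2022). The closest result is Theorem 3.1 of Li and Li (2016). It gives asymptotic normality for fixed $M$, a scalar positive or $\beta$-null recurrent regressor, and symmetric i.i.d. errors independent of the regressors. Its authors single out the independence assumption as hard to remove. They also suggest, from the limit of the fixed-$M$ variance, that a very large $M$ costs no efficiency. A fixed-$M$ theorem cannot decide this, because the outer quantiles move into the tails of the local sample as $M$ grows.

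We address both questions. Let $a_n$ be the order of the number of observations in the smoothing window. For a continuous positive error density with monotone tails, we prove asymptotic normality in two situations:

* for **every** sequence $M=M_n$, if the error law is in the domain of attraction of the normal law;
* for $M=o(a_n)$, if the errors have tail index $\alpha\in(0,2)$.

Neither statement can be improved in the symmetric exogenous model, under the smoothness and bandwidth conditions of Section 4. There, for $\alpha<2$ and $M/a_n\to\infty$, the limit is stable. The derivative estimators have no such threshold.

Our theorem also extends the fixed-$M$ case. It drops $\beta$-null recurrence and the logarithm in the bandwidth condition. Under the conditions in Assumption 3, it covers feedback, endogeneity and serially dependent errors. Symmetry is used only to evaluate the bias.

Two other lines of work are related. Dependence between errors and regressors was treated by Karlsen et al. (2007) for the Nadaraya–Watson estimator with $\beta$-null recurrent chains. For integrated regressors it was treated by Wang and Phillips (2009) and, for the local median, by Honda (2013). Our tail conditions have counterparts for L-statistics with regularly varying scores and for trimmed sums of i.i.d. variables (Mason and Shorack, 1992; Csörgő et al., 1986), from which we borrow the comparison with Winsorized variables. Those results do not apply directly here. The weights sit on a moving discrete grid, and the quantiles come from a kernel-weighted, dependent sample of residuals whose size is random.

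Section 2 describes the chain and the estimator. Section 3 gives the limit theory, Section 4 its sharpness and Section 5 two examples. Section 6 concludes. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Harris recurrent Markov processes

Let $X_t=X(\Phi_t)$, where $\{\Phi_t\}$ is a Harris recurrent chain with transition kernel $P$ and any initial law. As in Karlsen et al. (2007), we assume a one-step minorization $P\ge s\otimes\nu$, with $s$ a small function and $\nu$ a probability measure.

The split chain (Nummelin, 1984) cuts the path into a finite initial block followed by i.i.d. finite blocks that are independent of it. Each of the latter starts from $\nu$, moves according to $P-s\otimes\nu$, and ends at a state $\phi$ with probability $s(\phi)$. Denote the block lengths by $L_0,L_1,\dots$ and the sum of a function $g$ over block $i$ by $Z_i(g)$. Then $\pi_s(g)=\mathsf EZ_1(g)$ is the invariant measure. Put
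$$T(n)=\max\{k:L_0+\dots+L_k\le n\}\vee0,\qquad \bar T_n=\frac n{\mathsf E(L_1\wedge n)}.$$
By Lemma A.1, $\bar T_n$ is the exact stochastic order of $T(n)$. It is of order $n$ for positive recurrent chains, and $n^\beta$ times a slowly varying function for $\beta$-null recurrent chains.

Fix $x_0$ and let $A_h=\{\phi:|X(\phi)-x_0|_\infty\le h\}$. We measure clustering by $N_h=Z_1(I_{A_h})$ and by
$$\kappa(h)=\sup_{\phi\in A_h}\mathsf E_\phi[\text{number of further visits to }A_h\text{ in the current block}].$$

### 2.2. Local polynomial CQR estimators

Let $K$ be a kernel, $h=h_n$ a bandwidth, $U_t=(X_t-x_0)/h$ and $W_n=\sum_{t\le n}K(U_t)$. Fix $q\ge1$, and let $z(u)$ be the vector of monomials $u^j$, $1\le|j|\le q$. With $\tau_k=k/(M+1)$ and $\rho_\tau(y)=y\{\tau-I(y<0)\}$, minimize
$$\sum_{k=1}^M\sum_{t=1}^n\rho_{\tau_k}\{Y_t-b_k-\theta^\top z(U_t)\}K(U_t).\tag{2.1}$$
Take any measurable minimizing $\hat\theta$, and the smallest minimizing $\hat b_k$ given $\hat\theta$. Then $\hat m=M^{-1}\sum_k\hat b_k$ estimates $m(x_0)$, and $\hat\theta$ estimates $\theta^0=(h^{|j|}\partial^jm(x_0)/j!)_j$.

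The expectation of $\hat m$ need not exist, so we centre at a population version. Let $F$ be the error law, and let $p_s$ be the density of $X$ under $\pi_s$. Define
$$\hat E_ng=\frac1{W_n}\sum_{t=1}^nK(U_t)g(U_t,e_t),\qquad E_ng=\iint g(u,e)F(de)\mu_n(du).$$
In the exogenous case, Assumption 3(a) below, $\mu_n=W_n^{-1}\sum_tK(U_t)\delta_{U_t}$. Otherwise $\mu_n$ is the probability measure proportional to $K(u)p_s(x_0+hu)\,du$.

With $Y=m(x_0+hu)+\sigma(x_0+hu)e$, minimize
$$\sum_kE_n[\rho_{\tau_k}(Y-b_k-\theta^\top z)-\rho_{\tau_k}(Y)].$$
Call the resulting slope $\theta_n$ and the average intercept $m_n$.

## 3. Asymptotic theory

Write $\sigma_0=\sigma(x_0)$ and $a_n=\bar T_nh^d$. We use the following conditions.

**Assumption 1.** $K$ is a bounded probability density vanishing outside $[-1,1]^d$.

**Assumption 2.** Near $x_0$, the law of $X$ under $\pi_s$ has a density $p_s$, which is continuous and positive at $x_0$.

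**Assumption 3.** One of the following holds.

* (a) *Exogenous regressors.* The $e_t$ are i.i.d. with law $F$ and independent of the chain, and $\mathsf EN_h^2=o(a_nh^d)$.
* (b) *Predetermined regressors.* $\kappa(h)=O(1)$. Under $\nu$ and under every $P(\phi,\cdot)$, the conditional law of $e$ given $X$ is $F$ on $A_{h_0}$.
* (c) *Endogenous regressors.* $\kappa(h)\to0$.

In (b) and (c) we also require, for some $h_0>0$, that $e_t=e(\Phi_t)$ whenever $\Phi_t\in A_{h_0}$, that $(X,e)$ has $\pi_s$-law $p_s(x)\,dx\,F(de)$ on $A_{h_0}$, and that $\mathsf P(X_t=x_0)=0$ for all $t$.

**Assumption 4.** $F$ has a continuous positive density $f$. The functions $m$ and $\sigma$ are continuous at $x_0$, and $\sigma_0>0$.

**Assumption 5.** The sequences $h$ and $M$ are deterministic, $h\to0$ and $a_n\to\infty$.

Assumption 5 asks only that the window shrink while the local sample size diverges. In Assumption 3(c), the error and the regressor are independent only under the invariant measure. For a null recurrent chain this is compatible with strong dependence in the data, as Karlsen et al. (2007) observed; see Example 5.1.

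Li and Li (2016) list no clustering condition, but the proof of their (A.7) uses a bound of the form $\mathsf EN_h^2=O(h)$, which is stronger than the one in 3(a). Some such condition is unavoidable. Put $\lambda(x)=|x|\wedge1$ for $x\ne0$ and $\lambda(0)=1$. Let the chain stay at $x$ with probability $1-\lambda(x)$, and otherwise jump according to the density proportional to $\lambda(y)\exp(-y^2/2)$. It is positive Harris recurrent with invariant law $\mathsf N(0,1)$. Started from this law, it visits $[-h,h]$ by time $n$ with probability $O(h+nh^2)$. For $h=n^{-2/3}$ the window is therefore empty with probability tending to one, although $nh/\log n\to\infty$.

We say that $f$ has *monotone tails* if it is monotone on $(-\infty,-y_0]$ and on $[y_0,\infty)$ for some $y_0$; such an $f$ is bounded. We say that $F$ has *tail index* $\alpha$ if $F(-y)$ and $1-F(y)$ vary regularly with index $-\alpha$. We write $F\in\mathrm{DAN}$ if
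$$y^2\mathsf P(|e|>y)/\mathsf E(e^2\wedge y^2)\to0\qquad(y\to\infty),\tag{3.1}$$
where $e\sim F$. This is the classical criterion for the domain of attraction of the normal law, and it holds whenever $\mathsf Ee^2<\infty$.

Let $Q=F^{-1}$ and $c_k=Q(\tau_k)$, and define $G$ by $\mathsf P(|e|>G(\tau))=\tau$. Set
$$\ell_M(e)=\frac1M\sum_{k=1}^M\frac{\tau_k-I(e\le c_k)}{f(c_k)},\qquad \psi_M(e)=\frac{\sum_k\{\tau_k-I(e\le c_k)\}}{\sum_kf(c_k)},$$
$$R(M)=\mathsf E\ell_M^2=\frac1{M^2}\sum_{k,l}\frac{\tau_k\wedge\tau_l-\tau_k\tau_l}{f(c_k)f(c_l)},\qquad R_1(M)=\mathsf E\psi_M^2.$$
Let $\bar z=\int zK$, $S=\int(z-\bar z)(z-\bar z)^\top K$ and $w=S^{-1}(z-\bar z)$. Finally, with $M_*=M\wedge\lceil a_n\rceil$, put
$$\chi_n(u,e)=\ell_{M_*}(e)-\bar z^\top w(u)\psi_M(e),\qquad v_n^2=\int K^2(u)\,\mathsf E\chi_n^2(u,e)\,du.$$

**Theorem 3.1.** *Let Assumptions 1–5 hold.*

(i) *Suppose that one of the following is true:*

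* (A) *$M$ is bounded;*
* (B) *$f$ has monotone tails and $F\in\mathrm{DAN}$, with $M$ arbitrary;*
* (C) *$f$ has monotone tails, $F$ has tail index $\alpha\in(0,2)$, and $M=o(a_n)$.*

*Then $\hat m-m_n=\sigma_0\hat E_n\chi_n+o_P(v_nW_n^{-1/2})$, and*
$$\frac{\sqrt{W_n}\,(\hat m-m_n)}{\sigma_0v_n}\xrightarrow{d}\mathsf N(0,1).\tag{3.2}$$
*If $\mathsf Ee^2<\infty$, then $M_*$ may be replaced by $M$.*

(ii) *Suppose that $M$ is bounded or $f$ is bounded. Then $\hat\theta-\theta_n=\sigma_0\hat E_n(w\psi_M)+o_P(W_n^{-1/2})$, and*
$$\frac{\sqrt{W_n}\,(\hat\theta-\theta_n)}{\sigma_0\sqrt{R_1(M)}}\xrightarrow{d}\mathsf N\Big(0,\int K^2ww^\top\Big).\tag{3.3}$$

By Lemma A.1, $W_n$ may be replaced by $T(n)h^dp_s(x_0)$. Fixed $M$, $d=1$ and Assumption 3(a) then give the theorem of Li and Li (2016), with our centring. In case (C) the proof shows that $R(M)\asymp G(1/M)^2/M$. For Cauchy errors, for example, $\hat m-m_n$ has order $(M/a_n)^{1/2}$, so any divergent $M$ slows the rate.

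We next evaluate the centring. Put $\bar c_M=M^{-1}\sum_kc_k$, which is zero for symmetric $F$, and
$$m^{[q+1]}(u)=\sum_{|j|=q+1}\frac{\partial^jm(x_0)}{j!}u^j,\qquad B_1=\int w\,m^{[q+1]}K,\qquad B_0=\int m^{[q+1]}K-\bar z^\top B_1.$$

**Corollary 3.1.** *Let Assumptions 1–5 hold, let $M$ or $f$ be bounded, and let $m$ be $C^{q+1}$ near $x_0$. If $F$ is symmetric about zero or $\sigma$ is constant near $x_0$, then*
$$m_n=m(x_0)+\sigma_0\bar c_M+B_0h^{q+1}+o_P(h^{q+1}),\qquad\theta_n=\theta^0+B_1h^{q+1}+o_P(h^{q+1}).$$

**Corollary 3.2.** *Let Assumptions 1–5 hold with $q=1$, $\int uK=0$, $a_nh^4=O(1)$ and $M\to\infty$. Let $m$ be $C^2$ near $x_0$, let $f$ have monotone tails, and let $\mathsf Ee=0$ and $\mathsf Ee^2<\infty$. Suppose either that $F$ is symmetric, or that $\sigma$ is constant near $x_0$ and $\liminf M/a_n>0$. Then*
$$\sqrt{W_n}\{\hat m-m(x_0)-B_0h^2\}\xrightarrow{d}\mathsf N\Big(0,\ \sigma_0^2\,\mathsf Ee^2\int K^2\Big).$$

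These are the usual bias and variance of local linear least squares. Under these conditions, the suggestion that a large $M$ loses no efficiency is thus correct however fast $M$ grows. In the homoscedastic model, a large $M$, such as $M=n$, also removes the need for symmetry.

## 4. Sharpness of the conditions

The restrictions in (B) and (C) are needed even for symmetric exogenous errors.

**Theorem 4.1.** *Let Assumptions 1–5 hold with 3(a). Let $F$ be symmetric about zero, $f$ bounded, $m$ of class $C^{q+1}$ near $x_0$, and $a_nh^{2q+2}=O(1)$. In each of the following cases there are no constants $v_n'>0$ such that $\sqrt{W_n}(\hat m-m_n)/v_n'\xrightarrow{d}\mathsf N(0,1)$:*

(i) *$F\notin\mathrm{DAN}$, $\liminf M/a_n>0$ and $a_{n+1}/a_n$ is bounded;*

(ii) *$F$ has tail index $\alpha\in(0,2)$ and $\limsup M/a_n>0$.*

*If $M/a_n\to\infty$ in case (ii), then $W_n(\hat m-m_n)/\{\sigma_0G(1/W_n)\}$ converges in distribution to the stable law with characteristic function*
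$$\exp\Big\{-C_\alpha|x|^\alpha\int K^\alpha\Big\},\qquad C_\alpha=\frac{\pi}{2\Gamma(\alpha)\sin(\pi\alpha/2)}.$$

The ratio $a_{n+1}/a_n$ is bounded whenever $h_n$ is nonincreasing. For such bandwidths and monotone tails, in the setting of Theorem 4.1, we obtain two equivalences:

* $\hat m$ is asymptotically normal for every sequence $M$ **if and only if** $F\in\mathrm{DAN}$.
* For tail index $\alpha<2$, $\hat m$ is asymptotically normal **if and only if** $M=o(a_n)$.

## 5. Examples

**Example 5.1 (cointegration with endogenous, serially dependent errors).** Let $d\in\{1,2\}$ and
$$X_t=X_{t-1}+\eta_t,\qquad e_t=\gamma(e_{t-1})+\zeta_t,$$
with $\gamma$ bounded and measurable. The pairs $(\eta_t,\zeta_t)$ are i.i.d. with a continuous positive joint density, $\mathsf E\eta_t=0$ and $\mathsf E|\eta_t|^2<\infty$. The dependence between $\eta_t$ and $\zeta_t$ is otherwise unrestricted.

Take $\Phi_t=(X_t,e_t)$. For $\phi\in A_1$, the laws $P(\phi,\cdot)$ are translates of one law by vectors in a compact set, which gives the minorization. The walk is recurrent, so $A_1$ is visited infinitely often and the chain is Harris recurrent. Its invariant measure is proportional to $dx\,F(de)$, where $F$ is the stationary law of $e_t$. If the density of $\zeta_t$ is continuous and positive with monotone tails, so is $f$, being a mixture of its bounded translates.

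Let $j_h(\phi)$ be the probability that a block started at $\phi$ visits $A_h$. Blocks are finite, so $j_h(\phi)\downarrow0$ as $h\downarrow0$ when $X(\phi)\ne x_0$. The function $Pj_h$ is continuous in the translation vector and decreases to zero. By Dini's theorem it does so uniformly on $A_1$. It bounds the probability of a return to $A_h$ within a block, so $\kappa(h)\to0$. Assumptions 2 and 3(c) therefore hold. For $d=2$ occupation times grow logarithmically, and the chain is not $\beta$-null recurrent for any $\beta>0$.

**Example 5.2 (nonlinear autoregression).** Let $d=1$ and $X_{t+1}=Y_t$. Let the errors be i.i.d. with a continuous positive density and independent of $X_1$, where $\mathsf P(X_1=x_0)=0$. Suppose that $m$ and $\sigma>0$ are continuous, and that $\{X_t\}$ is Harris recurrent and satisfies Assumption 2.

Take $\Phi_t=(X_t,e_tI(|X_t-x_0|\le1))$, and a compact interval $J$ disjoint from $[x_0-1,x_0+1]$. The minorization holds with $s=cI(X\in J)$ and $\nu$ uniform on $J\times\{0\}$. At each return to $A_h$, the new error sends the chain to $J$ with probability bounded away from zero. Hence $\kappa(h)=O(1)$, and Assumption 3(b) holds.

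## 6. Conclusion and discussion

We have extended the limit theory of local CQR to a growing number of quantiles, to chains without a recurrence index, and to dependent errors. For symmetric exogenous errors we have also located the point at which normality breaks down.

The results are pointwise in $x_0$, and $h$ and $M$ are deterministic. We do not claim that monotone tails are necessary. Assumption 3(c) is uniform in the current error, and we have verified it only for bounded $\gamma$. Unbounded error dynamics and a data-driven choice of $M$ are left for further work.

## Appendix. Proofs of the main results

Throughout, $n$ is large, $a=a_n$, $p=p_s(x_0)$, and $c,C$ are positive constants that may change from line to line. For a function of $\tau$, write $\langle g\rangle=M^{-1}\sum_kg(\tau_k)$. We use the uniform convergence theorem, Potter's bounds, Karamata's theorem and the monotone density theorem for regularly varying functions (Bingham et al., 1987, Theorems 1.5.2, 1.5.6, 1.5.11 and 1.7.2).

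Two facts about the grid are used repeatedly. First, at least half of the levels lie in $[1/4,3/4]$. Hence, uniformly in $M$, $\langle f\circ Q\rangle\ge c$, $R(M)\ge c$ and $|\psi_M|\le C$. Also $R_1(M)\ge c$ if $M$ or $f$ is bounded. Second, at most a fraction $4\eta$ of the levels lie outside $[\eta,1-\eta]$. This gives an *averaging principle*: if $g_n$ is $O_P(1)$ uniformly over all levels, and $o_P(1)$ uniformly on compact subsets of $(0,1)$, then $\langle g_n\rangle=o_P(1)$.

We now state four lemmas, whose proofs are deferred to the end of the Appendix.

**Lemma A.1.** *Both $T(n)/\bar T_n$ and its reciprocal are $O_P(1)$. For bounded measurable $g$ vanishing outside $[-1,1]^d$,*
$$\sum_{t\le n}g(U_t)=T(n)h^dp\int g+o_P(a).$$

Under 3(a) we condition on the chain. By Lemma A.1, outside a set of designs of arbitrarily small probability, the following hold uniformly:

* $W_n\asymp a$, and the window contains $O(a)$ points;
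* $W_n^{-1}\sum_tK^\gamma(U_t)\delta_{U_t}\to K^\gamma(u)\,du$ weakly, for $\gamma=1,2$, and for $\gamma=\alpha$ when needed.

It therefore suffices to treat deterministic sequences of designs with these properties. In that case let $\Omega$ be the sure event.

Under 3(b) or 3(c), let $\Omega$ be the event that $T(n)\le C\bar T_n$, $W_n\ge a/C$ and the initial block misses $A_h$. For large $C$ and $n$, its probability is arbitrarily close to one. In all cases $\mu_n\to K(u)\,du$ weakly.

**Lemma A.2.** *For bounded $g(u,e)$, put $\mathbb G_ng=\sqrt a(\hat E_n-E_n)g$ and $\|g\|_2^2=E_ng^2$. Then*
$$\mathsf E[I_\Omega(\mathbb G_ng)^2]\le C\|g\|_2^2,\qquad\mathsf E[I_\Omega(\mathbb G_ng)^4]\le C\big(\|g\|_2^4+\|g\|_\infty^2\|g\|_2^2/a\big).\tag{A.1}$$
*The probability that $\Omega$ occurs and $|e_t|>y$ for some $t\le n$ in the window is at most $Ca\,\mathsf P(|e|>y)$.*

**Lemma A.3.** *Let $g_n(u,e)$ be a polynomial of degree at most $q$ in $u\in[-1,1]^d$. Suppose that $\mathsf Eg_n(u,e)=0$ for all $u$, $\int K^2\mathsf Eg_n^2\,du=1$ and $\|g_n\|_\infty=o(\sqrt a)$. Then $\sqrt{W_n}\hat E_ng_n\xrightarrow{d}\mathsf N(0,1)$.*

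**Lemma A.4.** *Let $\xi(u,e)$ take values in $(0,1)$ and be uniform under $E_n$, and put $\Delta(x)=\mathbb G_nI(\xi\le x)$. For $1/a\le r\le1/4$ there is a variable $\Xi_r\ge1$ with $\mathsf E[I_\Omega\Xi_r^4]\le C$ such that*
$$|\Delta(x)-\Delta(x')|\le\Xi_r\sqrt r\,\{(|x-x'|+1/a)/r\}^{1/5}$$
*whenever $x,x'\in[0,4r]$ or $x,x'\in[1-4r,1]$.*

### Proof of Theorem 3.1

**Step 1: the population coefficients.** For $\theta=\sigma_0\delta$, let $b_\tau$ be the $\tau$-quantile of $\{Y-m(x_0)-\theta^\top z\}/\sigma_0$ under $E_n$. After minimization over the intercepts, the population loss divided by $M$ is convex in $\theta$. By Assumption 4, its gradient is
$$\langle\mathrm{Cov}_{\mu_n}\{z,F(b_\tau+\delta^\top z)\}\rangle+o(1),$$
uniformly in $\delta$. The inner product of each covariance with $\delta$ is nonnegative. It is at least $c|\delta|^2$ if $\tau\in[1/4,3/4]$ and $|\delta|\le1$. So the gradient eventually points outward on any small fixed sphere. Thus $\theta_n$ exists, is unique by strict convexity, and tends to zero.

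Define
$$\varepsilon=\sigma_n(u)e+g_n(u),\qquad\sigma_n(u)=\frac{\sigma(x_0+hu)}{\sigma_0},\qquad g_n(u)=\frac{m(x_0+hu)-m(x_0)-\theta_n^\top z(u)}{\sigma_0}.$$
Let $H$ and $Q_n$ be the distribution and quantile functions of $\varepsilon$ under $E_n$, and put $D_n=Q_n'$ and $D=Q'$. For some $\delta_n\to0$,
$$|\varepsilon-e|\le\delta_n(1+|e|),\qquad|Q_n-Q|\le\delta_n(1+|Q|).\tag{A.2}$$
Since $H'(y)=\int f\{(y-g_n)/\sigma_n\}\sigma_n^{-1}d\mu_n$, we have $D_n\to D$ locally uniformly on $(0,1)$. The first-order conditions give
$$m_n=m(x_0)+\sigma_0\langle Q_n\rangle,\qquad E_n\big[z\,\langle\tau-I(\varepsilon\le Q_n(\tau))\rangle\big]=0.\tag{A.3}$$

Let $\hat Q$ be the quantile function of $\varepsilon$ under $\hat E_n$. Take $\xi=H(\varepsilon)$ in Lemma A.4, and put $\hat\tau=H(\hat Q(\tau))$. The case $r=1/4$ gives $\sup_\tau\sqrt a|\hat\tau-\tau|\le\sup|\Delta|=O_P(1)$.

**Step 2: the slopes.** Assume that $M$ or $f$ is bounded. This is true in each of (A)–(C). We claim that
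$$\sqrt a\,\hat E_n\big[p_1\{I(\varepsilon\le y+p_2/\sqrt a)-I(\varepsilon\le y)\}\big]=f(y)\int p_1p_2K+o_P(1),\tag{A.4}$$
uniformly over bounded $y$ and polynomials $p_1(u),p_2(u)$ of degree at most $q$ with bounded coefficients. The first inequality in (A.4) may also be taken strict.

To see this, cut $[-1,1]^d$ into cubes of side $\eta$, and a bounded part of the $\varepsilon$-axis into intervals of length $\eta/\sqrt a$. Each product cell has $E_n$-mass $O(a^{-1/2})$. By (A.1), the fourth moments on $\Omega$ of $\mathbb G_nI_{\rm cell}$ sum to $O(a^{-1/2})$, so the maximum over cells is $o_P(1)$. A cell over the cube $J$, at distance $O(a^{-1/2})$ from $y$, therefore has $\hat E_n$-mass
$$\eta a^{-1/2}\Big\{f(y)\int_JK+o_P(1)\Big\}.$$
On each cube, $p_1$ and $p_2$ vary by $O(\eta)$. Approximating the region between $y$ and $y+p_2/\sqrt a$ by cells, from inside and outside, gives (A.4) up to $O(\eta)$. Now let $\eta\to0$.

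If $f$ is bounded, the cells may cover the whole axis, and we also get
$$\sup_y\sqrt a\,\hat E_nI(|\varepsilon-y|\le C/\sqrt a)=O_P(1).\tag{A.5}$$

Write $\theta=\theta_n+\sigma_0v/\sqrt a$, with $v$ in a bounded set. Let $\hat Q_v$ be the $\hat E_n$-quantile function of $\varepsilon_v=\varepsilon-v^\top z/\sqrt a$, and put $d_v=\sqrt a(\hat Q_v-Q_n)$. Then $|d_v-d_0|\le C$, and $d_0=O_P(1)$ locally uniformly in $\tau$. For each $\tau$ there are numbers $\iota$, one for each observation, with
$$I(\varepsilon_v<\hat Q_v(\tau))\le\iota\le I(\varepsilon_v\le\hat Q_v(\tau)),\qquad\hat E_n\iota=\tau.$$
For any such numbers, (A.4) gives, locally uniformly in $\tau$ and $v$,
$$\sqrt a\,\hat E_n[p_1\{\iota-I(\varepsilon\le Q_n(\tau))\}]=f(Q(\tau))\int p_1\{v^\top z+d_v(\tau)\}K+o_P(1).\tag{A.6}$$
The left side is also $O_P(1)$ uniformly over all levels. This is clear for bounded $M$. For bounded $f$, insert $I(\varepsilon\le\hat Q(\tau))$ and use (A.5) and $\sup|\Delta|=O_P(1)$.

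For $p_1=1$ the left side of (A.6) does not depend on $v$. Hence $d_v-d_0=-v^\top\bar z+o_P(1)$ locally uniformly, and the averaging principle gives
$$\langle d_v\rangle=\langle d_0\rangle-v^\top\bar z+o_P(1).\tag{A.7}$$

Now minimize (2.1) over the intercepts. A subgradient of the resulting convex function of $v$ is a subgradient of (2.1) whose intercept components vanish. Up to a positive factor, it therefore has the form $\sqrt a\langle\hat E_n[(z-\bar z)(\iota-\tau)]\rangle$. By (A.6) with $p_1=z-\bar z$ and the averaging principle, this equals
$$\langle f\circ Q\rangle Sv-\sqrt a\,\hat E_n\big[(z-\bar z)\langle\tau-I(\varepsilon\le Q_n(\tau))\rangle\big]+o_P(1).$$
The function in brackets has $E_n$-mean zero by (A.3). By (A.2), its $\|\cdot\|_2$-distance from $\langle f\circ Q\rangle(z-\bar z)\psi_M$ tends to zero. So by (A.1) the last display equals
$$\langle f\circ Q\rangle S(v-\tilde v)+o_P(1),\qquad\tilde v=\sqrt a\,\hat E_n(w\psi_M)=O_P(1),$$
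uniformly for bounded $v$.

With probability tending to one, all subgradients on any fixed sphere about $\tilde v$ point outward. By convexity every minimizer is $\tilde v+o_P(1)$. This is the expansion in (ii). Lemma A.3 and the Cramér–Wold device then give (3.3).

From (A.3) and (A.7),
$$\hat m-m_n=\sigma_0\langle\hat Q-Q_n\rangle-\bar z^\top(\hat\theta-\theta_n)+o_P(a^{-1/2}).\tag{A.8}$$
Since $\int wK=0$, we have $\ell_{M_*}=\int K\chi_n\,du$, so $v_n^2\ge2^{-d}R(M_*)$ by the Cauchy–Schwarz inequality. Part (i) therefore follows from (A.8) and Lemma A.3 once we show that
$$\sqrt a\langle\hat Q-Q_n\rangle=\mathbb G_n\ell_{M_*}+o_P\big(\sqrt{R(M_*)}\big),\qquad\|\ell_{M_*}\|_\infty^2=o\big(aR(M_*)\big).\tag{A.9}$$
By passing to subsequences, we may assume that $M=o(a)$ or $M\ge ca$, and that $M$ is bounded or tends to infinity.

**Step 3: a Bahadur bound when $M=o(a)$.** Here $M_*=M$. The function $\ell_M$ takes each of its values with probability $1/(M+1)$. So $\|\ell_M\|_\infty^2\le(M+1)R(M)$, which is the second claim of (A.9).

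We treat the levels $\tau\le1/2$; the others are handled in the same way from the right. Each such level lies in $(r,2r]$ for some $r\in\{1/4,1/8,\dots\}$ with $r\ge\tau_1/2$. Put $\epsilon_r=2\Xi_r\sqrt{r/a}$. Then
$$\mathsf E\Big[I_\Omega\sum_r(\epsilon_r/r)^4\Big]\le C(a\tau_1)^{-2}\to0.$$
Thus $\max_r\epsilon_r/r=o_P(1)$, and we work on the event that this maximum is at most $1/2$.

Lemma A.4 gives $|\Delta|\le\sqrt a\,\epsilon_r$ on $[0,4r]$. By the definition of a quantile,
$$-\Delta(\hat\tau)\le\sqrt a(\hat\tau-\tau)\le-\Delta(\hat\tau-).$$
Monotonicity of the empirical distribution function, followed by Lemma A.4, now gives for $\tau\in(r,2r]$
$$|\hat\tau-\tau|\le\epsilon_r,\qquad|\sqrt a(\hat\tau-\tau)+\Delta(\tau)|\le C\,\Xi_r^2\sqrt r\,(ar)^{-1/10}.\tag{A.10}$$
Moreover $\hat Q(\tau)-Q_n(\tau)=(\hat\tau-\tau)D_n(\tau')$ for some $\tau'$ between $\tau$ and $\hat\tau$.

**Step 4: cases (A) and (C).** We claim that, uniformly over the levels,
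$$\frac{D_n(\tau')}{D(\tau)}=1+o_P(1),\qquad\|I(\varepsilon\le Q_n(\tau))-I(e\le Q(\tau))\|_2^2=o\big(\tau(1-\tau)\big),\tag{A.11}$$
and that
$$\big\langle D(\tau)\sqrt{\tau(1-\tau)}\big\rangle\le C\sqrt{R(M)}.\tag{A.12}$$
Both claims are immediate under (A).

Under (C), the monotone density theorem shows that $f$ varies regularly at $\pm\infty$, and that $\tau D(\tau)\sim|Q(\tau)|/\alpha$ as $\tau\to0$. Thus $D$ varies regularly at $0$ with index $-1-1/\alpha$, and similarly at $1$.

By the uniform convergence theorem, $f(y')/f(y)\to1$ uniformly for $|y'-y|\le C\delta_n(1+|y|)$. With (A.2), this gives $D_n/D\to1$ uniformly on $(0,1)$. Since $\tau'/\tau=1+o_P(1)$ uniformly, the first part of (A.11) follows. The two indicators in (A.11) differ only if $|e-Q(\tau)|\le C\delta_n(1+|Q(\tau)|)$. This has probability at most $C\delta_n\tau(1-\tau)$, which proves the second part.

For small $\delta>0$, Potter's bounds give $D(\tau_k)\le Ck^{-1-1/\alpha+\delta}D(\tau_1)$ when $\tau_k\le1/2$. Since $\alpha<2$, the series $\sum_k k^{-1/2-1/\alpha+\delta}$ converges. The lower levels therefore contribute at most $CM^{-1}\sqrt{\tau_1}D(\tau_1)$ to (A.12). The square of this is at most a constant times the term $k=l=1$ of $R(M)$, and all terms of $R(M)$ are positive. This proves (A.12). As $\sqrt{R(M)}$ is at most the left side of (A.12), we also obtain $R(M)\asymp G(1/M)^2/M$.

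By (A.10) and (A.11), uniformly over the lower levels,
$$\sqrt a\{\hat Q(\tau)-Q_n(\tau)\}=-\Delta(\tau)D(\tau)+o_P(1)\,\Xi_r^2\sqrt\tau D(\tau).$$
By (A.1) and (A.11), $\Delta(\tau)-\mathbb G_nI(e\le Q(\tau))$ has $L^2$-norm $o(\sqrt\tau)$ on $\Omega$. Average over the levels, and use $\mathsf E[I_\Omega\Xi_r^2]\le C$ and (A.12). This yields (A.9).

**Step 5: deterministic estimates in case (B).** Let $V(\tau)=\mathsf E\{e^2\wedge G(\tau)^2\}$, a nonincreasing function. By (3.1), $\tau G(\tau)^2=o(V(\tau))$ as $\tau\to0$. Since $V(\tau/2)-V(\tau)\le\tau G(\tau/2)^2$, the function $V$ varies slowly at $0$. With Karamata's theorem, we get for each $\lambda>0$
$$\tau G(\lambda\tau)^2=o(V(\tau)),\qquad\int_0^\tau G=o\big(\sqrt{\tau V(\tau)}\big).\tag{A.13}$$
In particular $\mathsf E|e|<\infty$.

The mixture $H'$ inherits monotone tails from $f$. So there is a fixed $r_0>0$ such that, on $(0,r_0]$, $D_n$ is nonincreasing and $-CG\le Q_n<0$. For $r\le r_0$ we then have $(r/4)D_n(r/2)\le|Q_n(r/4)|$, and (A.13) gives
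$$r^{3/2}D_n(r/2)\le\omega(r)\sqrt{V(r)}.\tag{A.14}$$
Here $\omega$ is bounded, nondecreasing and independent of $n$, with $\omega(0+)=0$. The analogous statements hold near $1$, and for $D$.

Let $M\to\infty$. Write $e^{[M]}$ for $e$ clipped to $[Q(\tau_1),Q(\tau_M)]$, and $\varepsilon^{[M]}$ for $\varepsilon$ clipped to $[Q_n(\tau_1),Q_n(\tau_M)]$. Then
$$V(\tau_1)-2\tau_1G(\tau_1)^2\le\mathsf E(e^{[M]})^2\le V(\tau_1),\qquad\mathsf Ee^{[M]}\to\mathsf Ee.$$
Hence $\mathrm{Var}\,e^{[M]}\asymp V(\tau_1)$. The maps $y\mapsto y\pm\delta_n(1+|y|)$ are increasing, so (A.2) gives $|\varepsilon^{[M]}-e^{[M]}|\le\delta_n(1+|e^{[M]}|)$.

Put $\tilde\ell=\langle\{\tau-I(\xi\le\tau)\}D_n(\tau)\rangle$, and let $\xi'$ be $\xi$ clipped to $[\tau_1,\tau_M]$. Up to additive constants, $\varepsilon^{[M]}$ equals $\int_{1/2}^{\xi'}D_n$, and $M\tilde\ell/(M+1)$ is a Riemann sum of mesh $\tau_1$ for this integral.

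The Riemann error is $o(1)$ on $[r_0,1-r_0]$. By monotonicity, a tail adds at most $2\tau_1D_n(\xi')$. By (A.14), the squared $\|\cdot\|_2$-norm of the left-tail error is at most
$$C\tau_1^2V(\tau_1)\int_0^{r_0}\omega(x\vee\tau_1)^2(x\vee\tau_1)^{-3}dx=o(V(\tau_1)).$$
The right tail is similar. The argument also applies to $\ell_M$, which is the case $\varepsilon=e$. After centring we obtain
$$\|\ell_M-(e^{[M]}-\mathsf Ee^{[M]})\|_2+\|\tilde\ell-\ell_M\|_2=o\big(\sqrt{V(\tau_1)}\big),\qquad R(M)\asymp V(\tau_1).\tag{A.15}$$
The same Riemann bound, with (A.13) and (A.14), shows that
$$\|\ell_M\|_\infty\le\langle D\rangle\le C\{G(\tau_1)+\tau_1D(\tau_1)+\tau_1D(\tau_M)\}=o\big(\sqrt{MR(M)}\big).\tag{A.16}$$

If $\mathsf Ee^2<\infty$, then (A.15) gives $\ell_M\to e-\mathsf Ee$ in $L^2$. Together with (A.1), this justifies replacing $M_*$ by $M$.

**Step 6: case (B) with $M\to\infty$ and $M=o(a)$.** Since $\mathbb G_n\tilde\ell=-\langle\Delta D_n\rangle$, by (A.1) and (A.15) it suffices to prove that
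$$\big\langle|\sqrt a(\hat\tau-\tau)D_n(\tau')+\Delta(\tau)D_n(\tau)|\big\rangle=o_P\big(\sqrt{V(\tau_1)}\big).\tag{A.17}$$
Fix $\eta\le r_0/3$. The finitely many dyadic intervals with $r>\eta$ contribute $o_P(1)$, by (A.10) and the local uniform convergence of $D_n$.

Let $r\le\eta$. There are at most $4rM$ levels in $(r,2r]$. The intervals $[\tau_k-\epsilon_r,\tau_k+\epsilon_r]$ lie in $[r/2,3r]$ and cover each point at most $1+2\epsilon_r(M+1)$ times. As $D_n$ is monotone there,
$$\sum_{\tau_k\in(r,2r]}|D_n(\tau_k')-D_n(\tau_k)|\le\{1+2\epsilon_r(M+1)\}D_n(r/2).$$
With (A.10), these levels contribute at most
$$C\,\Xi_r^2\,r^{3/2}D_n(r/2)\{(ar)^{-1/10}+(Mr)^{-1}\}.$$
The terms in braces have a bounded sum over dyadic $r\ge\tau_1/2$. By (A.14), the total of these bounds has expectation on $\Omega$ at most $C\omega(\eta)\sqrt{V(\tau_1)}$. Letting $\eta\to0$ proves (A.17).

**Step 7: case (B) with $M\ge ca$.** Now $M_*\asymp a$, so $R(M_*)\asymp V_a:=V(1/a)$. The second claim of (A.9) follows from (A.16).

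By monotonicity, every integrable quantile function $\tilde Q$ satisfies
$$\int_0^{1-\tau_1}\tilde Q\le\frac M{M+1}\langle\tilde Q\rangle\le\int_{\tau_1}^1\tilde Q.\tag{A.18}$$
By (A.13), we can choose $\lambda_n\to0$ so slowly that $y=G(\lambda_n/a)=o(\sqrt{aV_a})$. Let $e^y$ be $e$ clipped to $[-y,y]$, and let $\varepsilon^y=\sigma_ne^y+g_n$. By Lemma A.2, with probability tending to one, $\varepsilon=\varepsilon^y$ at all observations in the window. Also $|E_n(\varepsilon-\varepsilon^y)|\le2\int_0^{1/a}G$.

Applying (A.18) to $\hat Q$ and to $Q_n$, and then using (A.13), gives
$$\frac M{M+1}\sqrt a\langle\hat Q-Q_n\rangle=\mathbb G_n\varepsilon^y+O_P\Big(\frac y{\sqrt a}+\sqrt a\int_0^{C/a}G\Big)=\mathbb G_n\varepsilon^y+o_P(\sqrt{V_a}).$$
The variables $e^y$ and $e^{[M_*]}$ differ by at most $y$, and only on an event of probability $O(1/a)$. Hence $\|\varepsilon^y-e^{[M_*]}\|_2=o(\sqrt{V_a})$. Now (A.1) and (A.15) give (A.9). ∎

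### Proof of Corollary 3.1

Let $Q_n^0$ be the $E_n$-quantile function of $\sigma_n(u)e$, and put $\gamma_n=\|g_n\|_\infty\to0$. Then $|Q_n-Q_n^0|\le\gamma_n$. Uniformly in $u$, and locally uniformly in $\tau$,
$$F\Big(\frac{Q_n-g_n}{\sigma_n}\Big)-F\Big(\frac{Q_n^0}{\sigma_n}\Big)=f(Q)\,(Q_n-Q_n^0-g_n)+o(\gamma_n).$$
All terms are $O(\gamma_n)$ uniformly over the levels. The left side has $\mu_n$-integral zero, so $\langle Q_n-Q_n^0\rangle=\int g_n\,d\mu_n+o(\gamma_n)$.

The average of the left side over the levels has zero $\mu_n$-covariance with $z$. For the first term this is (A.3). The average of the second term is $1/2$ for every $u$, under either symmetry or constant $\sigma$. Hence $\mathrm{Cov}_{\mu_n}(z,g_n)=o(\gamma_n)$.

Taylor's formula gives
$$\sigma_0g_n=h^{q+1}\{m^{[q+1]}+o(1)\}-(\theta_n-\theta^0)^\top z.$$
It follows that $\theta_n-\theta^0=B_1h^{q+1}+o(h^{q+1})$ and $\gamma_n=O(h^{q+1})$. Finally $\langle Q_n^0\rangle=\bar c_M$ in both cases, and (A.3) gives the expansion of $m_n$. ∎

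### Proof of Corollary 3.2

Here $\bar z=0$, so $v_n^2\to\mathsf Ee^2\int K^2$ by (A.15). Under symmetry $\bar c_M=0$. Otherwise (A.18) and (A.13) give $\bar c_M=o(M^{-1/2})=o(a^{-1/2})$. Apply Theorem 3.1 and Corollary 3.1. ∎

### Proof of Theorem 4.1

We first find a subsequence, and numbers $y\to\infty$ along it, such that
$$M\ge ca,\qquad a\,\mathsf P(|e|>y)\ge1,\qquad a\,\mathsf E(e^2\wedge y^2)\le Cy^2.\tag{A.19}$$
In case (ii), take $y=G(1/a)$ and use Karamata's theorem. In case (i), choose $y_j\to\infty$ along which the ratio in (3.1) is bounded below. Let $n_j$ be the first $n$ with $a_n\mathsf P(|e|>y_j)\ge1$. This product is bounded at $n_j$, because $a_{n+1}/a_n$ is bounded, and (A.19) follows.

Note that (A.19) implies $\mathsf P(|e|>y)\asymp1/a$. Since $\mathsf Ee^2=\infty$, it also implies $\sqrt a=o(y)$.

Condition on designs as described after Lemma A.1. Let $\Lambda$ be the average of the $M$ weighted sample quantiles of $\sigma_n(U_t)e_t$. By (A.8), Theorem 3.1(ii) and $\gamma_n=O(h^{q+1})$,
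$$\hat m-m_n=\sigma_0\Lambda+O_P(a^{-1/2})=\sigma_0\Lambda+o_P(y/a).\tag{A.20}$$

With probability at least $c$, all errors in the window lie in $[-y,y]$. Given this event they are independent and symmetric, and $\sum_tK(U_t)\sigma_n(U_t)e_t$ has variance at most $Cy^2$. Chebyshev's inequality and (A.18) give
$$\mathsf P(|\Lambda|\le Cy/a)\ge c.\tag{A.21}$$

Since $W_n\asymp a$, $K$ is bounded and the window has $O(a)$ points, at least $ca$ points have $K(U_t)\ge c$. Fix $j$. Consider the event that exactly $j$ errors at these points exceed $y$, that all other errors in the window lie in $[-y,y]$, and that the weighted sum of the others is nonnegative. By symmetry, its probability is eventually at least $c^j/j!$.

The statistic $\Lambda$ is nondecreasing in each error. On this event, lower the $j$ large errors to $y$ and apply (A.18). For all large $j$, with constants independent of $j$, we obtain
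$$\liminf\mathsf P\{\Lambda\ge(cj-C)y/a\}\ge c^j/j!.\tag{A.22}$$
The designs considered have probability at least $1/2$, so (A.21) and (A.22) also hold unconditionally.

Suppose that $\sqrt{W_n}(\hat m-m_n)/v_n'\xrightarrow{d}\mathsf N(0,1)$. By (A.20) and (A.21), $v_n'=O(y/\sqrt a)$ along the subsequence, since otherwise the limit would have an atom at zero. Then (A.22) gives $\mathsf P\{\mathsf N(0,1)\ge cj-C\}\ge c^j/j!$ for all large $j$. This contradicts the Gaussian tail.

For the stable limit, take $y=G(1/W_n)$. The largest absolute error in the window is $O_P(y)$. When $M/a\to\infty$, (A.18) gives
$$\frac M{M+1}\frac{W_n\Lambda}y=\frac1y\sum_tK(U_t)\sigma_n(U_t)e_t+o_P(1).$$
For tail index $\alpha\in(0,2)$ we have $1-\mathsf E\cos(xe)\sim C_\alpha\mathsf P(|e|>1/|x|)$ as $x\to0$ (Pitman, 1968). By the uniform convergence theorem, the logarithm of the conditional characteristic function of the sum on the right is
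$$-C_\alpha|x|^\alpha W_n^{-1}\sum_tK^\alpha(U_t)+o(1).$$
Together with (A.20), this proves the claim. ∎

### Proof of Lemma A.1

The first claim is a renewal form of a result of Chen (1999). Dominated convergence gives $\bar T_n\to\infty$. Wald's identity for the variables $L_i\wedge n$, stopped when their sum exceeds $n$, gives $\mathsf ET(n)\le2\bar T_n$. Markov's inequality gives
$$\mathsf P(T(n)<k)\le\mathsf P(L_0>n/2)+2k/\bar T_n.$$
This proves the first claim.

Next we bound block moments under 3(b) or 3(c). The visits to $A_h$ within a block form a killed Markov chain with kernel
$$\mathcal R=\sum_{j\ge0}\{(P-s\otimes\nu)I_{A_h^c}\}^j(P-s\otimes\nu)I_{A_h}.$$
On $A_h$, the measure $\pi_s$ is the occupation measure of this chain, so $\pi_s\mathcal R\le\pi_s$ there. The numbers $r_j=\sup_{A_h}\mathcal R^j1$ are submultiplicative and at most $1\wedge(\kappa(h)/j)$. Thus $\sum_{j\ge1}\sqrt{r_j}$ is bounded under 3(b), and tends to zero under 3(c).

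For bounded $g$ vanishing outside $A_h$, the Cauchy–Schwarz inequality gives
$$\mathsf EZ_1(g)^2=\pi_s(g^2)+2\sum_{j\ge1}\pi_s(g\,\mathcal R^jg),\qquad|\pi_s(g\,\mathcal R^jg)|\le\sqrt{r_j}\,\pi_s(g^2).$$
In the fourth power of $Z_1(|g|)$, order the four indices and sum out the last two by the Markov property. Each costs a factor of at most $(1+\kappa(h))\|g\|_\infty$. Hence
$$\mathsf EZ_1(|g|)^2\le C\pi_s(g^2),\qquad\mathsf EZ_1(|g|)^4\le C\|g\|_\infty^2\pi_s(g^2).\tag{A.23}$$
Suppose also that $g=g(X,e)$, with $\int g(x,e)F(de)=0$ for all $x$. Under 3(b) we have $Pg=\nu g=0$, and so $\mathcal Rg=0$. Therefore, under either 3(b) or 3(c),
$$\mathsf EZ_1(g)=0,\qquad\mathsf EZ_1(g)^2=(1+o(1))\pi_s(g^2).\tag{A.24}$$

In all three cases we now have $\bar T_n\mathsf EN_h^2=o(a^2)$. For $g$ as in the lemma, the block sums of $g(U_t)$ have mean $h^d(p\int g+o(1))$. By Kolmogorov's inequality, their centred partial sums over up to $C\bar T_n$ blocks are uniformly $o_P(a)$. The largest number of visits in one of these blocks is also $o_P(a)$, which controls the last incomplete block. The initial block contributes $O_P(1)$. ∎

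### Proof of Lemma A.2

Under 3(a), given the design, the summands are independent. Then (A.1) follows by expanding the moments, and the last claim is a union bound.

Otherwise put $\tilde g=K(g-E_ng)$. Then $\pi_s\tilde g=0$ and $\pi_s\tilde g^2\le Ch^d\|g\|_2^2$. On $\Omega$,
$$|\mathbb G_ng|\le\frac C{\sqrt a}\Big\{\max_{k\le C\bar T_n}\Big|\sum_{i=1}^kZ_i(\tilde g)\Big|+\max_{1\le i\le C\bar T_n+1}Z_i(|\tilde g|)\Big\}.$$
Apply Doob's inequality to the first maximum, bound the power of the second by the sum of the powers, and use (A.23). The last claim follows from the expected number of such visits in $C\bar T_n+1$ blocks. ∎

### Proof of Lemma A.3

The nonnegative polynomials $u\mapsto\mathsf Eg_n^2(u,e)$ have bounded coefficients, because of their normalization. Under 3(a) the conditional variance therefore tends to one, and Lindeberg's theorem applies.

Under 3(b) or 3(c), put
$$\zeta_i=\frac{Z_i(Kg_n)}{\sqrt{pa}},\qquad\mathcal S(y)=\sum_{1\le i\le y\bar T_n}\zeta_i,\qquad\mathcal T=\frac{T(n)}{\bar T_n}.$$
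By (A.23) and (A.24), $\mathsf E\zeta_i=0$, $\bar T_n\mathsf E\zeta_i^2\to1$ and $\bar T_n\mathsf E\zeta_i^4\to0$. Hence $\mathcal S$ converges weakly to a Brownian motion. The same fourth-moment bound makes the last incomplete block negligible, and the initial block misses the window with probability tending to one. So the statistic equals $\mathcal S(\mathcal T)/\sqrt{\mathcal T}+o_P(1)$.

It remains to show that $\mathcal S(y)$ and $\mathcal T$ are asymptotically independent. Under regular variation, such independence goes back to Kasahara (1984). We give a direct argument, using the differential-equation method of Tikhomirov (1980).

Let $J$ be bounded, nondecreasing and Lipschitz. Let $\mathcal T_j$ be $\mathcal T$ computed with $L_j$ replaced by $0$; it is independent of block $j$. Deleting block $j$ leaves the law of the block sequence unchanged. So $\mathcal T\le\mathcal T_j\le\mathcal T'+1/\bar T_n$ for some $\mathcal T'$ distributed as $\mathcal T$, and
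$$\mathsf E|J(\mathcal T_j)-J(\mathcal T)|\le C/\bar T_n.$$
Splitting according to whether $|\zeta_j|\le\eta$, we find for every $\eta>0$ that
$$\sum_{j\le y\bar T_n}\mathsf E\big[|\zeta_j|\,|J(\mathcal T_j)-J(\mathcal T)|\big]\le C\eta+o(1).$$

Let $\Psi(x)=\mathsf E[\exp\{ix\mathcal S(y)\}J(\mathcal T)]$. Then, locally uniformly in $x$,
$$\Psi'(x)=i\sum_{j\le y\bar T_n}\mathsf E[\zeta_j\exp(ix\zeta_j)]\;\mathsf E[\exp\{ix(\mathcal S(y)-\zeta_j)\}J(\mathcal T_j)]+o(1).$$
The first factor in each term is $(ix+o(1))/\bar T_n$, and the second is $\Psi(x)+o(1)$. Hence $\Psi'(x)=-xy\Psi(x)+o(1)$, and
$$\Psi(x)=\exp(-x^2y/2)\,\mathsf EJ(\mathcal T)+o(1).$$

Take any subsequential limit $(\mathcal B,\mathcal T_\infty)$ of $(\mathcal S,\mathcal T)$. By Lemma A.1, $0<\mathcal T_\infty<\infty$. By the last display, $\mathcal B(y)$ is independent of $\mathcal T_\infty$ for each $y$. Discretizing $\mathcal T_\infty$ and using the continuity of $\mathcal B$ shows that $\mathcal B(\mathcal T_\infty)/\sqrt{\mathcal T_\infty}$ is standard normal. ∎

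### Proof of Lemma A.4

We use dyadic chaining on $[0,4r]$; the other interval is treated in the same way. Let $l_*$ be the least integer with $4r2^{-l_*}\le1/a$. For $0\le l\le l_*$, let $\Delta_l$ be the largest absolute increment of $\Delta$ over the $2^l$ cells of length $4r2^{-l}$. These lengths exceed $1/(2a)$, so (A.1) gives $\mathsf E[I_\Omega\Delta_l^4]\le Cr^22^{-l}$. By Minkowski's inequality,
$$\Xi_r=C\Big(1+r^{-1/2}\sum_{l\le l_*}2^{l/5}\Delta_l\Big)$$
has a bounded fourth moment on $\Omega$.

An interval $(x,x']$ is a union of at most two cells from each level, each of length at most $x'-x$, and at most two parts of finest cells. By monotonicity of the empirical distribution function, each such part contributes at most $\Delta_{l_*}+a^{-1/2}$. Sum the resulting geometric series and use $a^{-1/2}\le\sqrt r\,(ar)^{-1/5}$. ∎

## References

Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. Regular Variation. Cambridge University Press.

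Chen, X., 1999. How often does a Harris recurrent Markov chain recur? Ann. Probab. 27, 1324–1346.

Csörgő, S., Horváth, L., Mason, D.M., 1986. What portion of the sample makes a partial sum asymptotically stable or normal? Probab. Theory Related Fields 72, 1–16.

Honda, T., 2013. Nonparametric LAD cointegrating regression. J. Multivariate Anal. 117, 150–162.

Huang, X., Lin, Z., 2021. Local composite quantile regression smoothing: flexible data structure and cross-validation. Econometric Theory 37, 613–631.

Huang, X., Zhan, Z., 2022. Local composite quantile regression for regression discontinuity. J. Bus. Econom. Statist. 40, 1863–1875.

Kai, B., Li, R., Zou, H., 2010. Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression. J. R. Stat. Soc. Ser. B 72, 49–69.

Karlsen, H.A., Myklebust, T., Tjøstheim, D., 2007. Nonparametric estimation in a nonlinear cointegration type model. Ann. Statist. 35, 252–299.

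Karlsen, H.A., Tjøstheim, D., 2001. Nonparametric estimation in null recurrent time series. Ann. Statist. 29, 372–416.

Kasahara, Y., 1984. Limit theorems for Lévy processes and Poisson point processes and their applications to Brownian excursions. J. Math. Kyoto Univ. 24, 521–538.

Li, D., Li, R., 2016. Local composite quantile regression smoothing for Harris recurrent Markov processes. J. Econometrics 194, 44–56.

Lin, Z., Li, D., Chen, J., 2009. Local linear M-estimators in null recurrent time series. Statist. Sinica 19, 1683–1703.

Mason, D.M., Shorack, G.R., 1992. Necessary and sufficient conditions for asymptotic normality of L-statistics. Ann. Probab. 20, 1779–1804.

Nummelin, E., 1984. General Irreducible Markov Chains and Non-negative Operators. Cambridge University Press.

Pitman, E.J.G., 1968. On the behaviour of the characteristic function of a probability distribution in the neighbourhood of the origin. J. Aust. Math. Soc. 8, 423–443.

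Sun, J., Gai, Y., Lin, L., 2013. Weighted local linear composite quantile estimation for the case of general error distributions. J. Statist. Plann. Inference 143, 1049–1063.

Tikhomirov, A.N., 1980. On the convergence rate in the central limit theorem for weakly dependent random variables. Theory Probab. Appl. 25, 790–809.

Wang, Q., Phillips, P.C.B., 2009. Structural nonparametric cointegrating regression. Econometrica 77, 1901–1948.

Zhao, Z., Xiao, Z., 2014. Efficient regressions via optimally combining quantile information. Econometric Theory 30, 1272–1314.

Zou, H., Yuan, M., 2008. Composite quantile regression and the oracle model selection theory. Ann. Statist. 36, 1108–1126.
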